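# A SHORT CONVERGENCE PROOF FOR FOUR PARALLEL SPLITTING METHODS, WITH THE $O(\frac1t)$ ERGODIC RATE

Claude

*Autonomous unpublished manuscript*

**Abstract:** M. Tao (Pac. J. Optim. 10, 2014) proposed two pairs of parallel splitting methods for separable convex programs with linear constraints, and analyzed the two pairs by separate block-matrix arguments. We give one short proof for all four methods. A shift of the multiplier, which leaves the primal-dual gap unchanged, removes the triangular correction step of the second pair. All four methods then become instances of one iteration, whose analysis reduces to expanding a square. Under Tao's rank and parameter conditions, we obtain the ergodic $O(\frac1t)$ bounds with the original constants, and convergence of the iterates whenever the Lagrangian has a saddle point.

**Key words:** *convex programming, parallel splitting, multiplier methods, ergodic convergence rate*

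**Mathematics Subject Classification:** *90C25, 90C33, 65K05*

## 1 Introduction

We are concerned with the problem

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ \ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\},\tag{1.1}$$

in which each $\theta_i:\mathbb R^{n_i}\to\mathbb R$ is convex, each $\mathcal X_i\subseteq\mathbb R^{n_i}$ is nonempty, closed and convex, $A_i\in\mathbb R^{l\times n_i}$ and $b\in\mathbb R^l$.

Tao [13] introduced four methods for (1.1), called Algorithms 1a, 1b, 2a and 2b, that update all $m$ blocks simultaneously. The main result of that paper consists of its Theorems 4.2, 4.4, 5.2 and 5.4. Under the conditions in Table 1 below, the iterates converge to a saddle point of the Lagrangian, provided one exists, and certain averages satisfy an explicit $O(\frac1t)$ gap bound. The proofs treat Algorithms 1a and 2a separately, through fifteen auxiliary statements, and are omitted for 1b and 2b.

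Short arguments are known for the first pair, which extends the method of Chen and Teboulle [4]. That method is a proximal augmented Lagrangian method [10, 12]. It is also a proximal point method in a suitable metric, as Becker [2] showed using the viewpoint of He and Yuan [6]. For proximal point methods with a symmetric positive semidefinite preconditioner, Lu and Yang [9] prove an ergodic rate in four lines.

The second pair is the obstacle to a short proof of the whole result. Its preconditioner is not symmetric, and each iteration ends with a triangular correction of stepsize $\alpha\in(0,1]$. Such steps are normally handled by the prediction-correction framework of He and Yuan [7]; see also [8]. There one derives a variational inequality for the predictor, finds a metric compatible with the correction matrix, and proves that a further block matrix is positive definite. This is the route taken in [13].

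For $\alpha=1$ there is another route, because the second pair is then a preconditioned Chambolle–Pock method [3] with extrapolation parameter larger than one. Banert, Upadhyaya and Giselsson [1] analyze that method for more general problems and with a sharp stepsize range. Their Lyapunov computation is considerably longer and involves consecutive subproblems. The indefinite proximal augmented Lagrangian method of He, Ma and Yuan [5] is also closely related to the case $\alpha=1$.

Our contribution is to prove the whole result, for every $\alpha\in(0,1]$, at about the cost of the known arguments for the first pair alone. There are two lemmas. Lemma 3.1 shows that a shift of the multiplier removes the triangular correction while preserving the gap. Lemma 4.1 expands a squared distance and applies the Cauchy–Schwarz inequality. No variational inequality for the predictor, matrix compatibility condition, block definiteness test or monotone operator theory is needed, and no result of the papers above is used.

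The ingredients have precedents. The shift is the usual multiplier estimate of the augmented Lagrangian method. Ramirez and Lacoste-Julien [11] use this estimate to identify optimistic dual ascent with a gradient augmented Lagrangian method, and a shifted multiplier appears in the Lyapunov function of [1]. For the first pair, Lemma 4.1 is essentially the classical estimate of [4]. The quantity that decreases is Tao's, written in other coordinates (Remark 4.3). The simplification comes from making the shift first, so that the algorithm, the gap and the metric are all converted at once.

Section 2 fixes the notation, and Section 3 reduces the four methods to one iteration. Convergence is proved in Section 4 and the rate in Section 5. Section 6 concludes.

## 2 Preliminaries

### 2.1 Variational Characterization

Put $u=(x_1,\dots,x_m)$, $\theta(u)=\sum_i\theta_i(x_i)$, $A=(A_1,\dots,A_m)$, $\mathcal X=\prod_i\mathcal X_i$ and $\mathcal W=\mathcal X\times\mathbb R^l$. For $w=(u,\lambda)$ and $w'=(u',\lambda')$, define the Lagrangian and the gap by

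$$L(u,\lambda)=\theta(u)-\lambda^\top(Au-b),\qquad \Phi(w',w)=L(u',\lambda)-L(u,\lambda').$$

The function $\Phi$ is continuous, convex in $w'$, and antisymmetric. With $F(w)=(-A^\top\lambda,\ Au-b)$, it takes the form used in [13]:

$$\Phi(w',w)=\theta(u')-\theta(u)+(w'-w)^\top F(w).\tag{2.1}$$

Thus the solution set of the variational inequality $\mathrm{VI}(\mathcal W,F,\theta)$ of [13] is

$$\mathcal W^*=\{w^*\in\mathcal W\mid \Phi(w,w^*)\ge0\ \ \forall\,w\in\mathcal W\}.\tag{2.2}$$

This is the set of saddle points of $L$ on $\mathcal W$.

**Remark 2.1.** The convergence proofs in [13] use $\mathcal W^*\neq\emptyset$, which is plainly necessary for convergence to a point of $\mathcal W^*$. In [13] it is inferred from the solvability of (1.1). That inference needs a constraint qualification, so we state $\mathcal W^*\ne\emptyset$ as a hypothesis.

For an example, take $m=2$, $A_1=A_2=I_2$, $b=(0,1)$, $\theta_1(\xi)=\xi_1$ and $\theta_2=0$. Let $\mathcal X_1$ be the unit disc and $\mathcal X_2=\mathbb R\times\{0\}$. The only feasible point is $(x_1,x_2)=(b,0)$. The second block forces $\lambda_1=0$, and $b$ does not minimize $\xi_1-\lambda_2\xi_2$ over the disc for any $\lambda_2$.

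### 2.2 Some Notations

Write $\|z\|_B^2=z^\top Bz$. Each method uses a symmetric penalty matrix $H\succ0$, a proximal matrix $D=\operatorname{diag}(D_1,\dots,D_m)\succ0$ and two scalars $\alpha,\eta$. Table 1 lists the choices and conditions of [13]. The numbers $r_i,\delta_i,\mu_i$ are positive, and $\rho_i$ is the spectral radius of $A_i^\top HA_i$.

**Table 1: The four methods**

| Algorithm | $D_i$ | $\kappa_i$ | Conditions |
|---|---|---|---|
| 1a | $r_iA_i^\top HA_i$ | $1/r_i$ | each $A_i$ of full column rank; $\sum_i1/r_i<1$; $\alpha=\eta=1$ |
| 1b | $\delta_iI$ | $\rho_i/\delta_i$ | $\sum_i\rho_i/\delta_i<1$; $\alpha=\eta=1$ |
| 2a | $A_i^\top HA_i$ | $1$ | each $A_i$ of full column rank; $\eta>\frac{m+1}2$; $0<\alpha\le1$ |
| 2b | $\mu_iI$ | $1$ | $\mu_i\ge\rho_i$; $\eta>\frac{m+1}2$; $0<\alpha\le1$ |

In every row $\|A_ix_i\|_H^2\le\kappa_i\|x_i\|_{D_i}^2$. With $\kappa=\sum_i\kappa_i$, the triangle and Cauchy–Schwarz inequalities give

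$$\|Au\|_H\le\sum_i\sqrt{\kappa_i}\,\|x_i\|_{D_i}\le\sqrt\kappa\,\|u\|_D.\tag{2.3}$$

Every row also has $0<\alpha\le1$ and $\kappa<2\eta-1$. Hence

$$0<\alpha<2,\qquad \kappa<(2-\alpha)(2\eta-\alpha).\tag{2.4}$$

Finally, let

$$G=\operatorname{diag}(D,\ \eta^2H^{-1})\succ0.$$

## 3 The Parallel Methods as One Iteration

All four methods are built on the map

$$\mathcal U(u',p)=\arg\min\big\{L(u,p)+\tfrac12\|u-u'\|_D^2\ \big|\ u\in\mathcal X\big\}.$$

It is well defined because $D\succ0$, and its evaluation splits into $m$ independent subproblems. We show that each method is an instance of

$$\begin{cases}p^k=y^k-\frac1\eta H(Au^k-b),\\[2pt] \tilde u^k=\mathcal U(u^k,p^k),\\[2pt] u^{k+1}=u^k+\alpha(\tilde u^k-u^k),\\[2pt] y^{k+1}=y^k-\frac{\alpha}{\eta^2}H(A\tilde u^k-b).\end{cases}\tag{3.1}$$

We write $v^k=(u^k,y^k)$ and $\tilde v^k=(\tilde u^k,p^k)$, so that $\tilde v^k\in\mathcal W$. The iterates of the original methods are denoted by $w^k=(u^k,\lambda^k)$, and $w^0$ is arbitrary.

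### 3.1 Algorithm 1

**Algorithms 1a and 1b** ([13]). Given $w^k$, compute

$$\hat\lambda^k=\lambda^k-H(Au^k-b),\qquad u^{k+1}=\mathcal U(u^k,\hat\lambda^k),\qquad \lambda^{k+1}=\lambda^k-H(Au^{k+1}-b).$$

This is (3.1) with $\alpha=\eta=1$ and $v^k=w^k$. The rate in [13] concerns the averages of $\hat w^k=(u^{k+1},\hat\lambda^k)$ and the matrix $G_r=\operatorname{diag}(D,H^{-1})$. In our notation, $\hat w^k=\tilde v^k$ and $G_r=G$.

### 3.2 Algorithm 2

**Algorithms 2a and 2b** ([13]). Given $w^k$, compute $\tilde w^k=(\tilde u^k,\tilde\lambda^k)$ by

$$\tilde u^k=\mathcal U(u^k,\lambda^k),\qquad \tilde\lambda^k=\lambda^k-\tfrac1\eta H(A\tilde u^k-b),\tag{3.2}$$

and then set

$$w^{k+1}=w^k-\alpha\begin{pmatrix}I&0\\-\frac1\eta HA&\frac1\eta I\end{pmatrix}(w^k-\tilde w^k).\tag{3.3}$$

The rate in [13] concerns the averages of $\tilde w^k$ and the matrix

$$P=N\operatorname{diag}(D^{-1},H)\,N^\top,\qquad N=\begin{pmatrix}D&A^\top\\0&\eta H^{-1}\end{pmatrix}.$$

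For Algorithms 1b and 2b, we define $G_r$ and $P$ by the same formulas with the corresponding $D$.

**Lemma 3.1.** *Let $T(u,\lambda)=\big(u,\ \lambda+\frac1\eta H(Au-b)\big)$. This affine map sends $\mathcal W$ onto itself, and for all $w,w'$,*

$$\Phi(Tw',Tw)=\Phi(w',w),\qquad \|Tw'-Tw\|_G=\|w'-w\|_P.\tag{3.4}$$

*For Algorithms 2a and 2b, the points $v^k=Tw^k$ and $\tilde v^k=T\tilde w^k$ satisfy (3.1), with $p^k=\lambda^k$.*

*Proof.* The map $T$ only translates the multiplier, so $T\mathcal W=\mathcal W$. It subtracts the same number $\frac1\eta(Au-b)^\top H(Au'-b)$ from both $L(u',\lambda)$ and $L(u,\lambda')$, so it preserves $\Phi$. The second identity follows by applying

$$\|(u,\lambda)\|_P^2=\|Du\|_{D^{-1}}^2+\|Au+\eta H^{-1}\lambda\|_H^2=\|u\|_D^2+\eta^2\|\lambda+\tfrac1\eta HAu\|_{H^{-1}}^2$$

to the difference $w'-w$.

By (3.2), $T\tilde w^k=(\tilde u^k,\lambda^k)$. The first three lines of (3.1) are then the definition of $y^k$, the first formula in (3.2), and the first row of (3.3). The second row of (3.3) reads

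$$\lambda^{k+1}-\lambda^k+\tfrac1\eta HA(u^{k+1}-u^k)=\tfrac\alpha\eta(\tilde\lambda^k-\lambda^k)=-\tfrac\alpha{\eta^2}H(A\tilde u^k-b),$$

and its left side is $y^{k+1}-y^k$. □

## 4 Convergence Analysis

Both convergence and the rate come from the next inequality. Set

$$d^k=\tilde u^k-u^k,\qquad s^k=\tfrac1\eta(A\tilde u^k-b).$$

Since $Au^k-b=\eta s^k-Ad^k$, iteration (3.1) gives

$$v^{k+1}-v^k=\alpha\big(d^k,\ -\tfrac1\eta Hs^k\big),\qquad y^k-p^k=H\big(s^k-\tfrac1\eta Ad^k\big).\tag{4.1}$$

**Lemma 4.1.** *Assume (2.3) and (2.4). There is a constant $c>0$ such that iteration (3.1) satisfies, for all $k\ge0$ and $v\in\mathcal W$,*

$$\|v^k-v\|_G^2-\|v^{k+1}-v\|_G^2\ \ge\ 2\alpha\,\Phi(\tilde v^k,v)+c\big(\|d^k\|_D^2+\|s^k\|_H^2\big).\tag{4.2}$$

*Proof.* Write $v=(u,y)$ and drop the index on $d,s,p,\tilde u$. By (4.1), the left side of (4.2) equals

$$2\alpha\big[d^\top D(u-u^k)+\eta s^\top(y^k-y)\big]-\alpha^2\big(\|d\|_D^2+\|s\|_H^2\big).$$

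The first-order optimality condition for $\tilde u$ is $d^\top D(u-\tilde u)\ge L(\tilde u,p)-L(u,p)$. The definition of $L$ gives $\eta s^\top(p-y)=L(\tilde u,y)-L(\tilde u,p)$. Together with (4.1), these yield

$$\begin{aligned}d^\top D(u-u^k)&\ \ge\ L(\tilde u,p)-L(u,p)+\|d\|_D^2,\\ \eta s^\top(y^k-y)&\ =\ L(\tilde u,y)-L(\tilde u,p)+\eta\|s\|_H^2-s^\top HAd.\end{aligned}$$

Adding the two lines shows that the left side of (4.2) is at least $2\alpha\Phi(\tilde v^k,v)+\alpha\Delta_k$, where

$$\Delta_k=(2-\alpha)\|d\|_D^2-2s^\top HAd+(2\eta-\alpha)\|s\|_H^2.$$

By (2.3), $s^\top HAd\le\sqrt\kappa\,\|d\|_D\|s\|_H$. By (2.4), the form $(2-\alpha)\xi^2-2\sqrt\kappa\,\xi\zeta+(2\eta-\alpha)\zeta^2$ in two real variables is positive definite. This provides $c$. □

**Theorem 4.2.** *Let $\{w^k\}$ be generated by any of the four algorithms under the conditions of Table 1. If $\mathcal W^*\ne\emptyset$, then $\{w^k\}$ converges to a point of $\mathcal W^*$.*

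*Proof.* For $v^*\in\mathcal W^*$ we have $\Phi(\tilde v^k,v^*)\ge0$. So (4.2) shows that $\|v^k-v^*\|_G$ is nonincreasing and, after summation, that $d^k\to0$ and $s^k\to0$. Hence $\{v^k\}$ is bounded, and (4.1) gives $v^{k+1}-v^k\to0$ and $\tilde v^k-v^k\to0$. In particular, for each fixed $v$ the left side of (4.2) tends to zero.

Let $v^\infty$ be a cluster point of $\{v^k\}$. It is also a cluster point of $\{\tilde v^k\}$, so it lies in the closed set $\mathcal W$. Passing to the limit in (4.2) along a subsequence gives $\Phi(v^\infty,v)\le0$ for all $v\in\mathcal W$. By antisymmetry and (2.2), $v^\infty\in\mathcal W^*$.

Therefore $\|v^k-v^\infty\|_G$ is nonincreasing and has a subsequence tending to zero, so $v^k\to v^\infty$. Finally, $w^k$ is either $(u^k,y^k)$ or $(u^k,p^k)$, and $y^k-p^k\to0$. Thus $w^k\to v^\infty$. □

**Remark 4.3.** Substitution shows that $\Delta_k$ equals, in the notation of [13],

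- $\|w^k-\hat w^k\|_{S_1}^2$ for Algorithm 1a;
- $(1-\alpha)\|w^k-\tilde w^k\|_{G_e}^2+\|w^k-\tilde w^k\|_{S_2}^2$ for Algorithm 2a.

The proof of Lemma 4.1 thus also gives the two contraction inequalities of [13, Theorems 4.1 and 4.3].

## 5 Convergence Rate

The rate does not require $\mathcal W^*\neq\emptyset$.

**Theorem 5.1.** *Assume the conditions of Table 1, and let $t\ge0$ be an integer.*

1) *For Algorithms 1a and 1b, the point $\hat w_t=(\hat u_t,\hat\lambda_t)=\frac1{t+1}\sum_{k=0}^t\hat w^k$ lies in $\mathcal W$, and*

$$\theta(\hat u_t)-\theta(u)+(\hat w_t-w)^\top F(w)\le\frac{\|w-w^0\|_{G_r}^2}{2(t+1)}\qquad\forall\,w\in\mathcal W.$$

2) *For Algorithms 2a and 2b, the point $\tilde w_t=(\tilde u_t,\tilde\lambda_t)=\frac1{t+1}\sum_{k=0}^t\tilde w^k$ lies in $\mathcal W$, and*

$$\theta(\tilde u_t)-\theta(u)+(\tilde w_t-w)^\top F(w)\le\frac{\|w-w^0\|_P^2}{2\alpha(t+1)}\qquad\forall\,w\in\mathcal W.$$

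*Proof.* The averages lie in $\mathcal W$ because $\mathcal W$ is convex. Let $\tilde v_t=\frac1{t+1}\sum_{k=0}^t\tilde v^k$. Convexity of $\Phi(\cdot,v)$ and summation of (4.2) give

$$\Phi(\tilde v_t,v)\le\frac1{t+1}\sum_{k=0}^t\Phi(\tilde v^k,v)\le\frac{\|v^0-v\|_G^2}{2\alpha(t+1)}\qquad\forall\,v\in\mathcal W.$$

For Algorithms 1a and 1b this is assertion 1), by (2.1). For assertion 2), take $v=Tw$, note that $\tilde v_t=T\tilde w_t$ because $T$ is affine, and apply (3.4) and (2.1). □

On a compact set $\mathcal K\subset\mathcal W$ the numerators are bounded. Taking the supremum over $w\in\mathcal K$ gives the uniform $O(\frac1t)$ estimates of [13, Theorems 5.2 and 5.4], with the same constants.

**Remark 5.2.** The conditions of Table 1 entered the analysis of Algorithms 2a and 2b only through $D\succ0$, (2.3) and (2.4). For these methods, both theorems therefore remain true when the conditions on $\alpha$ and $\eta$ are relaxed to $0<\alpha<2$ and $(2-\alpha)(2\eta-\alpha)>m$.

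## 6 Conclusions

Up to a shift of the multiplier that preserves the gap, the four methods of [13] are the single iteration (3.1). In these coordinates the metric is block diagonal, and the parameter conditions serve to make one quadratic form in two real variables positive definite. Passing to the limit in (4.2) gives convergence when a saddle point exists, and summing (4.2) gives the ergodic bounds.

## References

[1] S. Banert, M. Upadhyaya and P. Giselsson, The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$, arXiv:2309.03998 (2023).

[2] S. Becker, The Chen–Teboulle algorithm is the proximal point algorithm, arXiv:1908.03633 (2019).

[3] A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vision* 40 (2011) 120–145.

[4] G. Chen and M. Teboulle, A proximal-based decomposition method for convex minimization problems, *Math. Program.* 64 (1994) 81–101.

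[5] B.S. He, F. Ma and X.M. Yuan, Optimal proximal augmented Lagrangian method and its application to full Jacobian splitting for multi-block separable convex minimization problems, *IMA J. Numer. Anal.* 40 (2020) 1188–1216.

[6] B.S. He and X.M. Yuan, Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective, *SIAM J. Imaging Sci.* 5 (2012) 119–149.

[7] B.S. He and X.M. Yuan, On construction of splitting contraction algorithms in a prediction-correction framework for separable convex optimization, arXiv:2204.11522 (2022).

[8] P. Latafat and P. Patrinos, Asymmetric forward–backward–adjoint splitting for solving monotone inclusions involving three operators, *Comput. Optim. Appl.* 68 (2017) 57–93.

[9] H. Lu and J. Yang, On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM, arXiv:2305.02165 (2023).

[10] F. Ma, A revisit of Chen–Teboulle's proximal-based decomposition method, arXiv:2006.11255 (2020).

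[11] J. Ramirez and S. Lacoste-Julien, Dual optimistic ascent (PI control) is the augmented Lagrangian method in disguise, arXiv:2509.22500 (2025).

[12] R. Shefi and M. Teboulle, Rate of convergence analysis of decomposition methods based on the proximal method of multipliers for convex minimization, *SIAM J. Optim.* 24 (2014) 269–297.

[13] M. Tao, Some parallel splitting methods for separable convex programming with the $O(\frac1t)$ convergence rate, *Pac. J. Optim.* 10 (2014) 359–384.
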